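\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pn}[1]{\Vert #1\Vert_{\pi}}

\begin{document}

\title{Classical communication over a unitary gate: interference channel codes, rounds, and uncomputability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unitary gate shared by two parties is a quantum interference channel. Fawzi, Hayden, Savov, Sen, and Wilde used this fact to obtain codes that communicate through a gate in both directions at once. Such a code calls all copies of the gate in one round, whereas a general protocol can feed the outputs of one round into the next. We ask how much of the capacity of a gate can be recovered by improving these codes, when the parties have no prior entanglement.

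In the worst case, almost none can. For every $\delta>0$ and all large $q$, we give a gate on $q$ qubits per party whose sum capacity exceeds $(2-\delta)q$, out of a possible $2q$, although a number of rounds linear in $q$ is needed to exceed an exponentially small rate. We then show that no computable inner bound of any kind guarantees a constant fraction of the capacity. For every $R\geq10$, it is undecidable whether a given finite-dimensional gate with algebraic entries has sum capacity below $10$ or at least $R$, promised that one of these holds. The same is true of the one-way capacity and of the entangling capacity, and so there is no computable bound on the ancilla dimension needed to approach the latter. The undecidability results rely on the theorem $\mathrm{MIP}^{*}=\mathrm{RE}$.
\end{abstract}

\section{Introduction}

Multi-user information theory began with Shannon's study of a channel through which two parties talk to each other at the same time~\cite{Shannon}. His inner bound uses codes in which each party fixes all of its inputs before seeing any output. Dueck later showed that the parties can do better by adapting their inputs to what they have received~\cite{Dueck}. The advantage is limited, however. By Shannon's outer bound, neither direction can exceed the best rate available when the other party holds its input fixed. Codes without interaction therefore achieve at least half of the sum capacity of a classical two-way channel, and a simple computation determines this capacity to within a factor of two.

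A basic quantum counterpart of the two-way channel is a unitary gate acting on two systems, one held by each party. Bennett, Harrow, Leung, and Smolin defined the capacities of such a gate~\cite{BHLS}. They proved that its capacity for generating entanglement is the largest increase in entanglement that a single use can cause. This formula needs no regularization, but it allows ancillas of any size, and they asked how large the ancillas have to be. The entangling capacity is an upper bound on the total rate of unassisted classical communication~\cite{BHLS,BS}, and Harrow and Leung showed that such communication can always be made coherent~\cite{HL05}.

Fawzi \textit{et al}.\ approached the problem from network information theory~\cite{FHSSW}. They introduced the quantum interference channel and formulated a Han-Kobayashi inner bound~\cite{HK} for it, which Sen proved unconditionally~\cite{Sen}. Since a gate is an interference channel, this gives a region of achievable two-way rates for every gate. They noted that their codes never reuse an output of the gate, and they expected that optimal rates would call for codes designed for the bidirectional setting. They also suggested modifying their codes to generate more entanglement. Two questions remain. How much can be lost by treating a gate as an interference channel, even with the best possible code? And can some other computable rate region approximate the capacity of every gate, as Shannon's region does classically?

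Earlier work suggests where to look. Entangled inputs are known to raise the rate at which an interaction generates entanglement~\cite{Dur}, and the protocols of Ref.~\cite{BHLS} reinvest their outputs for this reason. Harrow and Shor found an exponential gap between the assisted and unassisted capacities of a gate, and another between its abilities to create and to destroy entanglement~\cite{HS} (see also Ref.~\cite{LSW}). Harrow and Leung found a gate that creates much entanglement but carries little communication~\cite{HL11}. These separations compare different tasks or resources, with sequential use allowed on both sides. Karumanchi \textit{et al}.\ studied a gate used in parallel, with one input supplied by a helper~\cite{KMWY}. Here we keep the task and the resources fixed and vary the number of rounds.

Our answer to the second question uses nonlocal games. Quek and Shor built interference channels from such games~\cite{QS}. Leditzky \textit{et al}.\ built multiple access channels from them and obtained an undecidability result for senders who share free entanglement~\cite{LALS}. Those channels add noise when the game is lost, and their senders cannot talk to each other. Neither feature is available to us. A gate is noiseless, and the parties can use it to tell each other their questions before they answer. We show how to make this cost them more than they gain.

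\section{Summary of Results}

All results concern finite-dimensional gates and parties who have no prior entanglement and no other means of communication. We write $\cC(U)$ for the sum capacity of a gate $U$, $\cC_r(U)$ for its sum capacity with $r$ rounds of parallel uses, and $\cE(U)$ for its entangling capacity. The sum capacity of $U$ as an interference channel is at most $\cC_1(U)$. For a gate on $q$ qubits per party, all of these quantities are at most $2q$.

\begin{itemize}
\item We give upper and lower bounds on $\cC_r$ for an explicit family of gates (Theorem~\ref{thm:rounds}). For fixed $0<\delta<1/2$ and large $q$, the family contains a gate with
\[
\cC_r\leq13q\,2^{-\delta q/4}\quad\text{for all }r\leq c_\delta q,
\]
where $c_\delta>0$, and with $\cC_q\geq(2-3\delta-o(1))q$. The upper bound applies to every interference channel code, including codes with inputs entangled across channel uses.

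\item For every fixed $r$, the family also contains gates with $\cC_r=O(q^{-1/2})$, $\cC_{r+1}=q^{1/2+o(1)}$, and $\cC_{r+2}=(2-o(1))q$ (Corollary~\ref{cor:hierarchy}).

\item From a Turing machine and a positive integer $R$ we compute a gate. If the machine halts, all rate pairs with sum at most $R$ are achievable. Otherwise $\cC\leq\cE<10$ (Theorem~\ref{thm:halting}).

\item It follows that every computable inner bound, and every computable outer bound, misses the sum capacity of some gates by an arbitrarily large factor. It also follows that no computable function of the gate's dimension bounds the ancillas needed to approximate $\cE$ (Corollary~\ref{cor:bounds}).
\end{itemize}

The next two sections fix notation and define the task. Section~\ref{sec:gain} collects bounds on the entanglement that a gate can create. Section~\ref{sec:rounds} treats protocols with a limited number of rounds, and Section~\ref{sec:uncomputable} proves the undecidability results. We close with open questions. The appendix states the standard facts that we use.

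\section{Notation}

As in Ref.~\cite{FHSSW}, the parties are called Charlie and Donna. A gate $U$ acts on Charlie's system $C$ and Donna's system $D$, each of dimension $d$. Their ancillas $C'$ and $D'$ have arbitrary finite dimension. Logarithms are base two, $H$ is the von Neumann entropy, and $\Vert\cdot\Vert$ is the Euclidean norm of a vector or the operator norm of a matrix. Schmidt decompositions are always taken between the two parties.

The entanglement of a unit vector $\psi$ is $E(\psi)\equiv H(DD')_\psi$. The \emph{gain} of $U$ on $\psi$ and the \emph{entangling capacity} of $U$ are
\[
g_U(\psi)\equiv E(U\psi)-E(\psi),\qquad\cE(U)\equiv\sup_\psi g_U(\psi),
\]
where the supremum includes the choice of ancillas. The gate does not change the state of $D'$, so
\begin{equation}
g_U(\psi)=H(D|D')_{U\psi}-H(D|D')_\psi\leq2\log d.\label{eq:conditional}
\end{equation}

Suppose that Charlie performs a projective measurement on $\psi$, obtaining the outcome $x$ with probability $p(x)$ and leaving the state $\psi_x$. Donna's state is the average of her conditional states, and therefore
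\begin{equation}
E(\psi)-\sum_xp(x)E(\psi_x)=I(X;DD')\in[0,H(X)].\label{eq:local}
\end{equation}
The same holds with the parties exchanged. We write
\[
\ket{\Phi_j}\equiv2^{-j/2}\sum_{z\in\{0,1\}^j}\ket{z}\ket{z}
\]
for $j$ ebits and $\Phi_j$ for the projector onto this vector.

\section{The Information Processing Task}

An $r$-round protocol with $N$ uses of $U$ is specified by integers $N_1+\cdots+N_r=N$ and by the following operations.

\textbf{Encoding}. Charlie and Donna receive independent uniform messages $J_1$ and $J_2$ from sets of sizes $L_1$ and $L_2$. Each prepares an arbitrary local state that depends on his or her message.

\textbf{Transmission}. In round $j$ they apply $U^{\otimes N_j}$. Between rounds they may perform any local operations, and they may keep quantum memories of any finite size.

\textbf{Decoding}. Each party performs a measurement, which may depend on his or her own message, to estimate the other message. The error probability $\epsilon$ is the average probability that either estimate is wrong.

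A pair $(R_1,R_2)$ is \emph{achievable in $r$ rounds} if there is a sequence of such protocols with $N\to\infty$, $\epsilon\to0$, and $\liminf\frac1N\log L_i\geq R_i$. The supremum of $R_1+R_2$ is $\cC_r(U)$. Removing the limit on the number of rounds defines the sum capacity $\cC(U)$ of Ref.~\cite{BHLS}. The one-way capacity is the supremum of $R_1$ alone.

An interference channel code for $U$ is a one-round protocol in which Charlie acts as Sender~1 and Receiver~2, and Donna as Sender~2 and Receiver~1. Upper bounds on $\cC_1(U)$ thus apply to all such codes.

We can dilate all local operations before the final measurements to isometries controlled by the message registers. The \emph{coherent output} of a protocol is the pure state $\Psi$ that results, before decoding, when each message register starts in the uniform superposition. It arises from a product state by local isometries and uses of $U$.

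\section{Bounds on the Gain of a Gate}\label{sec:gain}

\subsection{Communication and Entanglement}

The inequality $\cC\leq\cE$ is known~\cite{BHLS,BS}. We need a version for individual protocols, so that the number of rounds is preserved.

\begin{lemma}[Communication Creates Entanglement]\label{lem:converse}
The coherent output of a protocol satisfies
\[
E(\Psi)\geq(1-\epsilon)\log(L_1L_2)-2.
\]
In particular, $\cC(U)\leq\cE(U)$.
\end{lemma}

\begin{proof}
Measure Charlie's message register and then Donna's. Two applications of (\ref{eq:local}) give
\[
E(\Psi)\geq I(J_1;DD')+I(J_2;CC'|J_1),
\]
where $CC'$ and $DD'$ include everything that the parties hold. Apply the decoding measurements to these systems. By data processing and Fano's inequality, the two terms are at least $(1-\epsilon)\log L_1-1$ and $(1-\epsilon)\log L_2-1$. Local isometries do not change $E$, so $E(\Psi)\leq N\cE(U)$.
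\end{proof}

\subsection{Splitting a State into Branches}

For an operator $M$ between bipartite spaces, the projective norm is
\[
\pn{M}\equiv\inf\Big\{\sum_i\Vert A_i\Vert\,\Vert B_i\Vert:M=\sum_iA_i\otimes B_i\Big\}.
\]
It is invariant under adjoints and submultiplicative under products and tensor products. If $\Vert v\Vert_1$ is the sum of the Schmidt coefficients of a vector $v$, then $\Vert Mv\Vert_1\leq\pn{M}\Vert v\Vert_1$. The next lemma adapts the familiar bound on $\cE$ in terms of operator Schmidt rank~\cite{BHLS} to this norm.

\begin{lemma}[Projective Norm Bound]\label{lem:norm}
Suppose that $\Vert M\Vert\leq1$ and that $\psi$ and $\phi=M\psi$ are both unit vectors. Then
\[
E(\phi)\leq E(\psi)+2\log\pn{M}.
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$. Let $v_N$ and $w_N$ consist of the $\delta$-typical Schmidt terms of $\psi^{\otimes N}$ and $\phi^{\otimes N}$, as in the appendix. Because $M^{\otimes N}$ is a contraction, $\bra{w_N}M^{\otimes N}\ket{v_N}\to1$. We have $\Vert v_N\Vert_1\leq2^{N[E(\psi)+\delta]/2}$, and every Schmidt coefficient of $w_N$ is at most $2^{-N[E(\phi)-\delta]/2}$. H\"older's inequality gives
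\[
|\bra{w_N}M^{\otimes N}\ket{v_N}|\leq\pn{M}^N\,2^{N[E(\psi)-E(\phi)+2\delta]/2}.
\]
Take $N\to\infty$ and then $\delta\to0$.
\end{proof}

Interference between the terms of a superposition can greatly change its entanglement. The following lemma shows that the effect is small when a measurement of small projective norm separates the terms. We call $\{M_0,M_1\}$ a measurement of \emph{cost} $\kappa$ if $M_0^\dagger M_0+M_1^\dagger M_1=I$ and $\pn{M_0}+\pn{M_1}\leq\kappa$.

\begin{lemma}[Splitting]\label{lem:split}
Let $\{M_j\}$ and $\{M_j'\}$ be measurements of cost $\kappa$ such that $M_j'U=UM_j$. For a unit vector $\psi$, set $p_j=\Vert M_j\psi\Vert^2$ and $\psi_j=M_j\psi/\sqrt{p_j}$. Then
\[
g_U(\psi)\leq p_0\,g_U(\psi_0)+p_1\,g_U(\psi_1)+4\log\kappa,
\]
where a term with $p_j=0$ is omitted.
\end{lemma}

\begin{proof}
The isometry $V=\sum_jM_j\otimes\ket{j}\ket{j}$ gives a copy of the outcome to each party, and $\pn{V}\leq\kappa$. Define $V'$ from $\{M_j'\}$ in the same way. Then
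\begin{align*}
E(V\psi)&=H(p_0,p_1)+\textstyle\sum_jp_jE(\psi_j),\\
E(V'U\psi)&=H(p_0,p_1)+\textstyle\sum_jp_jE(U\psi_j).
\end{align*}
Lemma~\ref{lem:norm}, applied to $V$ and to $V'^\dagger$, gives
\begin{align*}
E(V\psi)&\leq E(\psi)+2\log\kappa,\\
E(U\psi)&\leq E(V'U\psi)+2\log\kappa.
\end{align*}
Combining the four relations proves the claim.
\end{proof}

\section{Communication in a Limited Number of Rounds}\label{sec:rounds}

Give each party a control register of $k\geq1$ qubits and a target register of $\ell\geq1$ qubits, and set $q=k+\ell$. Consider the gate
\begin{equation}
G\equiv\Phi_k\otimes\mathrm{SWAP}+(I-\Phi_k)\otimes I,\label{eq:G}
\end{equation}
which exchanges the targets if the controls are in the state $\ket{\Phi_k}$. (Harrow and Leung used a test for a maximally entangled state in their gate, for a different purpose~\cite{HL11}.) One copy of $\ket{\Phi_k}$ activates any number of uses in sequence. We show that parallel uses cannot share it.

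\begin{theorem}[Rate as a Function of the Number of Rounds]\label{thm:rounds}
For every $r\geq1$ and every real $a\geq1$,
\begin{equation}
\cC_r(G)\leq25a\,2^{a-k}\left(1+\frac{3q}{a}\right)^r.\label{eq:upper}
\end{equation}
For every $r\geq2$, with $\lambda\equiv1+2\ell/k$,
\begin{equation}
\cC_r(G)\geq\frac{2\ell}{1+k/(2\ell)+2^{k+2}\lambda^{1-r}}.\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
For the upper bound, we show that the state of a protocol with $N$ uses stays close to a vector of small Schmidt rank.

\textbf{Counting Active Gates}. Consider a round with $n\leq N$ uses, applied to a unit vector $v$ of Schmidt rank at most $2^s$. For $T\subseteq\{1,\ldots,n\}$, let $P_T$ be the product of the projectors $\Phi_k$ on the control pairs in $T$. Then
\begin{equation}
\bra{v}P_T\ket{v}\leq2^{s-k|T|}.\label{eq:overlap}
\end{equation}
To see this, expand all other registers in a product basis. Each resulting component $u$ has Schmidt rank at most $2^s$, so its squared overlap with $\ket{\Phi_{k|T|}}$ is at most $2^{-k|T|}\Vert u\Vert_1^2\leq2^{s-k|T|}\Vert u\Vert^2$.

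Let $\Pi_j$ project onto the subspace in which exactly $j$ control pairs are in the state $\ket{\Phi_k}$, and set
\[
t\equiv\left\lceil25N2^{a-k}+s/a\right\rceil.
\]
We have $\Pi_j\leq\sum_{|T|=j}P_T$ and $9e<25$. For $j\geq t$, (\ref{eq:overlap}) therefore gives
\begin{equation}
\Vert\Pi_jv\Vert^2\leq\left(\frac{eN}{j}\right)^j2^{s-kj}\leq9^{-j}\,2^{s-aj}.\label{eq:tail}
\end{equation}

\textbf{Truncating One Round}. Write $G=I+Z$, where $Z=\Phi_k\otimes(\mathrm{SWAP}-I)$. Then $G^{\otimes n}=\sum_TZ_T$, where $Z_T$ applies $Z$ to the uses in $T$. Define
\[
v'\equiv\sum_{|T|<t}Z_Tv.
\]
The omitted operator $\sum_{|T|\geq t}Z_T$ preserves every joint eigenspace of the $n$ control projectors. On an eigenspace in which exactly $j$ of these projectors equal one, only subsets of those $j$ uses contribute. The operator thus vanishes there if $j<t$, and otherwise it has norm at most $3^j$ because $\Vert Z\Vert\leq2$. By (\ref{eq:tail}),
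\begin{equation}
\Vert G^{\otimes n}v-v'\Vert^2\leq\sum_{j\geq t}2^{s-aj}\leq2^{1+s-at}\leq\eta^2,\label{eq:error}
\end{equation}
where $\eta^2\equiv2^{1-25aN2^{a-k}}$ tends to zero as $N\to\infty$.

The sum defining $v'$ has at most $2^{kt}$ terms. Indeed, their number is at most $(eN/t)^t$ if $t\leq N$, and at most $2^N$ otherwise. Each $Z_T$ in it is a sum of at most $2^{2qt}$ product operators. Hence $v'$ has Schmidt rank at most $2^{s'}$, where
\begin{equation}
s'=s+3qt\leq\left(1+\frac{3q}{a}\right)s+3q\left(25N2^{a-k}+1\right).\label{eq:recursion}
\end{equation}

\textbf{Iterating}. Start from the product input, for which $s=0$, and truncate each of the $r$ rounds. Local isometries preserve Schmidt rank, and (\ref{eq:error}) scales with the norm of $v$. The coherent output $\Psi$ is therefore within distance $\eta'\equiv(1+\eta)^r-1$ of a vector of Schmidt rank at most $2^{s_r}$, where by (\ref{eq:recursion})
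\[
s_r\leq a\left(25N2^{a-k}+1\right)\left(1+\frac{3q}{a}\right)^r.
\]
It follows that the Schmidt terms of $\Psi$ beyond the largest $\lfloor2^{s_r}\rfloor$ have total probability at most $\eta'^2$. The Schmidt rank of $\Psi$ is at most $2^{2qN}$, so
\begin{equation}
E(\Psi)\leq1+s_r+2qN\eta'^2.\label{eq:final}
\end{equation}
Divide by $N$, let $N\to\infty$, and apply Lemma~\ref{lem:converse} to obtain (\ref{eq:upper}).

\textbf{Achievability}. In the first round, both parties set their controls to $\ket{0^k}$. Each maximally entangles the target with a local reference register. Listing each party's reference before the target, the output of one use is
\begin{multline*}
2^{-k/2}\ket{\Phi_k}\otimes2^{-\ell}\sum_{u,w}\ket{u,w}\ket{w,u}\\
+(I-\Phi_k)\ket{0^k}\ket{0^k}\otimes2^{-\ell}\sum_{u,w}\ket{u,u}\ket{w,w}.
\end{multline*}
Each party measures whether the first bits of the reference and the target differ. Their outcomes always agree. With probability $2^{-k-1}$ the bits differ, and the parties then hold $k+2\ell-1>k\lambda/2$ ebits. With probability tending to one, $N_1$ uses thus yield at least $2^{-k-2}\lambda N_1$ copies of $\ket{\Phi_k}$, in positions known to both parties.

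In each later round they use one gate for every available copy of $\ket{\Phi_k}$, and each gate acts as a SWAP. In rounds $2,\ldots,r-1$ they swap halves of locally entangled states. Each use returns its $k$ ebits and creates $2\ell$ more, so the supply grows by the factor $\lambda$. Up to rounding, they can take $N_j=2^{-k-2}\lambda^{j-1}N_1$ for $2\leq j\leq r$. In round $r$, each use sends $\ell$ bits in each direction. As $N_1\to\infty$,
\[
\frac{N}{N_r}\leq2^{k+2}\lambda^{1-r}+\frac{\lambda}{\lambda-1}+o(1),
\]
and $\lambda/(\lambda-1)=1+k/(2\ell)$. This proves (\ref{eq:lower}).
\end{proof}

\begin{corollary}[Linearly Many Rounds]\label{cor:linear}
Fix $0<\delta<1/2$, and let $k=\lceil\delta q\rceil$ and $c_\delta=\delta/[4\log(1+6/\delta)]$. For large $q$,
\[
\cC_r(G)\leq13q\,2^{-\delta q/4}\quad\text{for all }r\leq c_\delta q,
\]
whereas $\cC_q(G)\geq(2-3\delta-o(1))q$.
\end{corollary}

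\begin{proof}
Take $a=k/2$ in (\ref{eq:upper}) and note that $(1+6q/k)^r\leq2^{\delta q/4}$. For large $q$ we have $\lambda\geq2$, so $2^{k+2}\lambda^{1-q}\to0$. Thus (\ref{eq:lower}) with $r=q$ is at least $2\ell-k-o(q)$.
\end{proof}

\begin{corollary}[Round Hierarchy]\label{cor:hierarchy}
Fix $r\geq1$, and let $k=\lceil(r+\frac12)\log\ell\rceil$. As $\ell\to\infty$,
\begin{gather*}
\cC_r(G)=O(q^{-1/2}),\qquad\cC_{r+1}(G)=q^{1/2+o(1)},\\
\cC_{r+2}(G)=(2-o(1))q.
\end{gather*}
\end{corollary}

\begin{proof}
Here $\ell=(1-o(1))q$, $2^k=\Theta(q^{r+1/2})$, and $\lambda=q^{1-o(1)}$. Apply (\ref{eq:upper}) with $a=1$, the bound (\ref{eq:lower}), and $\cC\leq2q$.
\end{proof}

The estimate (\ref{eq:final}) does not use the presence of messages. The right-hand side of (\ref{eq:upper}) therefore also bounds the rate at which $r$ rounds can generate entanglement. In particular, adding shared randomness generation to interference channel codes, as suggested in Ref.~\cite{FHSSW}, cannot bring them near the entangling capacity of every gate.

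\section{Uncomputability of the Capacity}\label{sec:uncomputable}

The gate $G$ has a simple sequential protocol, because the state that activates it is small and explicit. We now construct gates that are activated by a perfect strategy for a nonlocal game.

The construction has two steps. First, we define a gate that exchanges the questions of many copies of a game, provided that the parties supply winning answers. If the game cannot be won reliably, its entangling capacity falls short of the total question length by a small fraction. Second, we make each use consume a fixed number of ebits, chosen so that only this fraction remains.

\subsection{Nonlocal Games}

In a nonlocal game, two players receive questions $x,y$ and return answers $a,b$ without communicating. They win if $w(x,y,a,b)=1$, where $w$ takes values in $\{0,1\}$. The value $\omega$ is the supremum of the winning probability over finite-dimensional entangled strategies.

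\begin{theorem}[Ji, Natarajan, Vidick, Wright, and Yuen~\cite{MIP}]\label{thm:mip}
There is an algorithm that maps a Turing machine $\cM$ to an explicit game with finite question and answer sets and a rational question distribution, with the following properties. If $\cM$ halts on the empty input, some finite-dimensional strategy wins with probability one. Otherwise the value is at most $1/2$.
\end{theorem}

We modify this game so that its questions are independent. Encode all questions and answers as $m$-bit strings, with $m\geq1$. Declare a win on every question pair that had probability zero, and on the other pairs declare a loss for invalid answers. Now draw $x$ and $y$ uniformly. A perfect strategy remains perfect. If $\cM$ does not halt, every strategy loses with probability at least $1/2$ on some question pair, and so
\begin{equation}
\omega\leq1-\gamma,\qquad\gamma\equiv2^{-2m-1}.\label{eq:gap}
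\end{equation}
From now on, $\omega$ is the value of the modified game.

Give Charlie registers $X,A$ and Donna registers $Y,B$, each holding $n$ strings of $m$ bits. The fraction of games won is the diagonal operator $F$ with entries
\[
\frac1n\sum_{i=1}^nw(x_i,y_i,a_i,b_i).
\]
Each summand is a sum of $4^m$ products of local projectors, one for each value of $(x_i,a_i)$. Hence
\begin{equation}
\pn{F}\leq4^m,\label{eq:Fnorm}
\end{equation}
independently of $n$.

Let $\psi$ be any pure state of these registers and of ancillas. Measuring $X$ and $Y$ gives $(x,y)$ with probability $p(x,y)$ and leaves a state $\psi_{xy}$. Define the \emph{deficiency}
\[
\Delta(\psi)\equiv2mn-H(XY)+E(\psi)-\sum_{x,y}p(x,y)E(\psi_{xy}),
\]
where $H(XY)$ is the entropy of $p$. It is nonnegative by (\ref{eq:local}). It measures how far the questions are from being uniform and unknown to the other party.

The next lemma uses the rounding argument from the parallel repetition theorems of Jain, Pereszl\'enyi, and Yao~\cite{JPY} and of Chailloux and Scarpa~\cite{CS}. We prove the form that we need.

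\begin{lemma}[Winning Requires Deficiency]\label{lem:deficiency}
Every pure state $\psi$ satisfies
\[
\bra{\psi}F\ket{\psi}\leq\omega+2\sqrt{\Delta(\psi)/n}.
\]
\end{lemma}

\begin{proof}
\textbf{One Game}. Let $n=1$ and $\Delta=\Delta(\psi)$. Write $P_x$ and $Q_y$ for the projectors onto the values of $X$ and $Y$. By (\ref{eq:local}),
\begin{align*}
\Delta&=\left[m-H(X)+I(X;DD')\right]\\
&\quad+\left[m-H(Y|X)+I(Y;CC'|X)\right].
\end{align*}
The second bracket is nonnegative. The first is the relative entropy between the state $\rho^{XDD'}$ obtained by measuring $X$ and the state $2^{-m}I\otimes\rho^{DD'}$. The root fidelity of these states is thus at least $2^{-\Delta/2}$. Uhlmann's theorem, applied for each $x$, provides unitaries $U_x$ on Charlie's side such that
\begin{equation}
\sum_x\Vert P_x\psi-2^{-m/2}U_x\psi\Vert^2\leq2-2\cdot2^{-\Delta/2}\leq\Delta.\label{eq:Ux}
\end{equation}
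The definition of $\Delta$ is symmetric in the parties, so there are also unitaries $V_y$ on Donna's side such that
\begin{equation}
\sum_y\Vert Q_y\psi-2^{-m/2}V_y\psi\Vert^2\leq\Delta.\label{eq:Vy}
\end{equation}
Consider the three unit vectors
\[
\bigoplus_{x,y}P_xQ_y\psi,\quad\bigoplus_{x,y}2^{-m/2}U_xQ_y\psi,\quad\bigoplus_{x,y}2^{-m}U_xV_y\psi.
\]
By (\ref{eq:Ux}) the first two are within distance $\sqrt\Delta$, and by (\ref{eq:Vy}) so are the last two. Take the projector that, in the summand $(x,y)$, selects the answers with $w(x,y,a,b)=1$. Its expectation on the first vector is $\bra{\psi}F\ket{\psi}$. Its expectation on the third is the winning probability of a valid strategy: share $\psi$, apply $U_x$ and $V_y$, and measure $A$ and $B$. These expectations differ by at most $2\sqrt\Delta$.

\textbf{Many Games}. Measure the pairs $Z_i=(X_i,Y_i)$ in order, and let $e_i$ be the average entanglement after $i$ pairs have been measured. Then
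\[
\Delta(\psi)=\sum_{i=1}^n\left[2m-H(Z_i|Z_1\cdots Z_{i-1})+e_{i-1}-e_i\right].
\]
The $i$th term is the one-game deficiency of coordinate $i$, averaged over the states left by the first $i-1$ measurements, with all other registers treated as ancillas. Those measurements do not change the average probability of winning game $i$. Apply the one-game bound to each of these states and use concavity of the square root.
\end{proof}

\subsection{A Gate that Rewards Winning}

Give Charlie a further register $\hat Y$ and Donna a further register $\hat X$, each of $mn$ qubits. Let $S$ add $X$ to $\hat X$ and $Y$ to $\hat Y$, bitwise modulo two. This operator is Hermitian and unitary, and it commutes with $F$. Define
\begin{equation}
W\equiv\exp\left(\frac{i\pi}{2}F^tS\right),\qquad t\equiv24/\gamma^2.\label{eq:W}
\end{equation}
Note that $t$ is an integer. The gate $W$ acts on $3mn$ qubits per party. It equals $iS$ when all games are won, and it is close to the identity when a fraction much larger than $1/t$ is lost. We let $W$ depend on $F$ through a power series because a sharp threshold could itself carry much information about the answers.

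\begin{lemma}[Soundness]\label{lem:sound}
If $\omega\leq1-\gamma$, then
\[
\cE(W)\leq2mn-\frac{\gamma^2n}{16}+c,\qquad c\equiv4^{mt+2}.
\]
\end{lemma}

\begin{proof}
Set $c_1=5\cdot4^{mt}$, so that $3c_1+2\leq c$.

\textbf{A Bound for All States}. For fixed values $x,y$ of the question registers, $S$ acts as a product $S_{xy}$ of two local unitaries. Thus $W\psi_{xy}=W_{xy}\psi_{xy}$, where $W_{xy}=\exp(i\pi F^tS_{xy}/2)$ is unitary. The exponential series and (\ref{eq:Fnorm}) give
\[
2\log\pn{W_{xy}}\leq\pi\,4^{mt}\log e\leq c_1.
\]
The gate $W$ commutes with the measurement of $X$ and $Y$. By (\ref{eq:local}) and Lemma~\ref{lem:norm},
\begin{align*}
E(W\psi)&\leq H(XY)+\sum_{x,y}p(x,y)E(W\psi_{xy})\\
&\leq H(XY)+\sum_{x,y}p(x,y)E(\psi_{xy})+c_1.
\end{align*}
Every state $\psi$ therefore satisfies
\begin{equation}
g_W(\psi)\leq2mn-\Delta(\psi)+c_1.\label{eq:all}
\end{equation}

\textbf{States that Usually Win}. Suppose that $\bra{\psi}F\ket{\psi}\geq1-\gamma/2$. Lemma~\ref{lem:deficiency} gives $\Delta(\psi)\geq\gamma^2n/16$, and (\ref{eq:all}) gives the required bound.

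\textbf{The Remaining States}. Suppose that $\bra{\psi}F\ket{\psi}<1-\gamma/2$. The operators $M_0=\cos(\pi F/2)$ and $M_1=\sin(\pi F/2)$ commute with $W$. By their power series, they form a measurement of cost $\kappa=\exp(\pi4^m/2)$, and $4\log\kappa\leq2c_1$. Define $p_j$ and $\psi_j$ as in Lemma~\ref{lem:split}. For $0\leq f\leq1$,
\[
1-f\leq\cos(\pi f/2)\leq\pi(1-f)/2.
\]
The left inequality gives $p_0\geq\bra{\psi}(I-F)^2\ket{\psi}\geq\gamma^2/4$. The right one gives
\[
\Vert(W-I)M_0\Vert\leq\frac{\pi^2}{4}\max_{0\leq f\leq1}f^t(1-f)\leq\frac{\pi^2}{4et}\leq\frac1t.
\]
Hence $\Vert W\psi_0-\psi_0\Vert\leq1/(t\sqrt{p_0})$. By (\ref{eq:conditional}) and the continuity bound (\ref{eq:AFW}), with $\log d=3mn$,
\[
p_0\,g_W(\psi_0)\leq\frac{6mn}{t}+2=\frac{\gamma^2mn}{4}+2.
\]
On the other branch, (\ref{eq:all}) gives $g_W(\psi_1)\leq2mn+c_1$. Lemma~\ref{lem:split} now yields
\begin{align*}
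g_W(\psi)&\leq\left(1-\frac{\gamma^2}{4}\right)2mn+\frac{\gamma^2mn}{4}+3c_1+2\\
&\leq2mn-\frac{\gamma^2mn}{4}+c,
\end{align*}
which is again within the required bound.
\end{proof}

\subsection{Charging Entanglement for Each Use}

We would like a gate that performs $W$ only while destroying $K$ ebits. A unitary that maps $\ket{\Phi_K}$ to a product state must also map some state to $\ket{\Phi_K}$, and this could let the parties create the ebits for free. We prevent this by making the return path long, with one ebit created at each step. Harrow and Shor used a cycle of one large step and many small ones to separate the creation of entanglement from its destruction~\cite{HS}, and we borrow that idea.

Let $K\geq1$. Give each party a \emph{toll register}, with an orthonormal basis labeled by the binary strings of length at most $K$. The vectors $\ket{\Phi_0},\ldots,\ket{\Phi_K}$ are then orthonormal, and $\ket{\Phi_0}=\ket{\varnothing}\ket{\varnothing}$, where $\varnothing$ is the empty string. Let $\Lambda$ be the unitary that acts as
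\[
\ket{\Phi_0}\to\ket{\Phi_1}\to\cdots\to\ket{\Phi_K}\to\ket{\Phi_0}
\]
and fixes all vectors orthogonal to these. For any gate $W$, define
\begin{equation}
U\equiv(\Lambda\otimes I)\left[\Phi_K\otimes W+(I-\Phi_K)\otimes I\right].\label{eq:U}
\end{equation}

\begin{lemma}[Toll]\label{lem:toll}
If $\cE(W)\leq K$, then $\cE(U)<10$.
\end{lemma}

\begin{proof}
Let $V_j$ be a uniformly random Pauli operator on the strings of length $j$, multiplied by a uniformly random sign and extended by zero to other lengths. Choose these operators independently. The average of $V_j\otimes\overline{V_j}$ is $\Phi_j$. For the unitary $V=\sum_jV_j$, the average of $V\otimes\overline V$ is $\Pi\equiv\sum_{j=0}^K\Phi_j$, because the signs remove the cross terms. Thus $\pn{\Phi_j}\leq1$ and $\pn{\Pi}\leq1$.

The measurements $\{\Phi_K,I-\Phi_K\}$ and $\{\Phi_0,I-\Phi_0\}$ have cost $3$, and $\Phi_0U=U\Phi_K$. We can therefore apply Lemma~\ref{lem:split}.

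On the first branch, $U$ maps a state $\ket{\Phi_K}\otimes\phi$ to $\ket{\Phi_0}\otimes W\phi$. The gain is at most $\cE(W)-K\leq0$.

On the second branch, $U$ acts as the contraction
\[
\Lambda(I-\Phi_K)=I-\Pi+\frac{\Gamma_0\otimes\Gamma_0+\Gamma_1\otimes\Gamma_1}{\sqrt2}\,\Pi.
\]
Here $\Gamma_b$ appends the bit $b$ to a string of length less than $K$ and annihilates strings of length $K$. This contraction has projective norm at most $2+\sqrt2$, so Lemma~\ref{lem:norm} bounds the gain by $2\log(2+\sqrt2)$. Altogether,
\[
\cE(U)\leq2\log(2+\sqrt2)+4\log3<10.\qedhere
\]
\end{proof}

\subsection{Reduction from the Halting Problem}

\begin{theorem}[Uncomputability of Gate Capacities]\label{thm:halting}
There is an algorithm that maps a Turing machine $\cM$ and an integer $R\geq1$ to a finite-dimensional gate $U$ with algebraic entries, with the following properties.
\begin{enumerate}
\item If $\cM$ halts on the empty input, every rate pair with $R_1+R_2\leq R$ is achievable with zero error. In particular, $\cE(U)\geq\cC(U)\geq R$.
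\item Otherwise, $\cC(U)\leq\cE(U)<10$.
\end{enumerate}
The local dimension satisfies $\log d\leq c_{\cM}R$, where $c_{\cM}$ is computable from $\cM$ alone.
\end{theorem}

\begin{proof}
\textbf{Construction}. Compute the game of Theorem~\ref{thm:mip}, modify it as above, and let $m,\gamma,t,c$ be the resulting constants. Set
\[
n=16(R+c)/\gamma^2,\qquad K=2mn-R.
\]
These are positive integers, and $R\leq mn$. Define $W$ by (\ref{eq:W}) and $U$ by (\ref{eq:U}). The entries of $U$ are built from $i$, $\sqrt2$, and sines and cosines of rational multiples of $\pi$, so they are algebraic and can be computed exactly. Also
\[
\log d\leq3mn+K+1\leq5mn\leq\frac{80m(1+c)}{\gamma^2}R.
\]

\textbf{Converse}. If $\cM$ does not halt, then (\ref{eq:gap}) and Lemma~\ref{lem:sound} give $\cE(W)\leq K$. Lemmas~\ref{lem:toll} and~\ref{lem:converse} prove the second claim.

\textbf{Achievability}. Suppose that $\cM$ halts, and let $\chi$ be the shared state of a perfect strategy. We may take $\chi$ to be pure and the measurements to be projective.

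The parties first prepare $\chi^{\otimes n}$ and $K$ ebits. The toll input $\ket{\varnothing}\ket{\varnothing}$ becomes $\ket{\Phi_1}$, so one use of $U$ creates an ebit. The toll input $\ket{0}\ket{\varnothing}$ is unchanged. Charlie can therefore also send a bit by choosing between $\ket{\varnothing}$ and $\ket{0}$, while Donna inputs $\ket{\varnothing}$ and measures the length of her output string. By teleportation, a fixed finite number of uses prepares the required state exactly.

They then repeat the following steps, starting with $A,B,\hat X,\hat Y$ set to zero.
\begin{enumerate}
\item They write message bits into $R$ of the $2mn$ qubits of $X$ and $Y$, in agreed positions. They set the other $K$ qubits to $\ket{+}$, and they move their $K$ ebits into the toll registers as $\ket{\Phi_K}$.
\item They perform the strategy coherently on $\chi^{\otimes n}$, using local unitaries controlled on $X$ and $Y$ to write the answers into $A$ and $B$.
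\item They apply $U$ once.
\item They invert the local unitaries of step 2.
\end{enumerate}
After step 2 the state lies in the eigenspace $F=1$, because the strategy never loses. Step 3 therefore empties the toll registers and applies $iS$. The operator $S$ commutes with the unitaries of step 2, so step 4 restores $\chi^{\otimes n}$ and the answer registers exactly. The net effect is to copy every qubit of $X$ and $Y$, in the computational basis, to the other party. The $R$ message bits are delivered, and the $K$ qubits prepared as $\ket{+}$ become the ebits for the next repetition.

The cost of the preparation is negligible over many repetitions. Since $R\leq mn$, all $R$ bits can be sent in either direction, and time sharing gives the other rate pairs.
\end{proof}

Call a real function of gates with algebraic entries \emph{computable} if an algorithm evaluates it to any requested precision.

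\begin{corollary}[Computable Bounds]\label{cor:bounds}
Let $R$ be a positive integer.
\begin{enumerate}
\item If $f$ is computable and $f\leq\cE$ on all gates in its domain, some gate has $f(U)<11$ and $\cC(U)\geq R$. This applies to every computable lower bound on $\cC$.
\item If $f$ is computable and $f\geq\cC$ on all gates in its domain, some gate has $f(U)\geq R$ and $\cC(U)<10$.
\item For every computable function $\alpha$ from positive integers to positive integers, some gate has $\cE(U)\geq R$ and gain less than $11$ on every state whose ancillas have dimension at most $\alpha(d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
If the first claim failed, the gates of Theorem~\ref{thm:halting} would have $f\geq11$ for halting machines and $f<10$ for all others. Evaluating $f$ would decide the halting problem. If the second failed, the gates built with $R+1$ in place of $R$ would have $f\geq R+1$ for halting machines and $f<R$ for all others, with the same consequence. For the third, let $f(U)$ be the maximum gain with ancillas of dimension $\alpha(d)$. A finite net of states and continuity of the entropy show that $f$ is computable, so the first claim applies.
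\end{proof}

The first claim covers the Han-Kobayashi rates of Refs.~\cite{FHSSW,Sen}, with the block length and auxiliary alphabets bounded by any computable functions of the gate. It equally covers any computable sum rate obtained from codes designed for the bidirectional setting. The third claim shows that the question of Ref.~\cite{BHLS} about ancilla size has no computable answer, even if we only ask for a constant fraction of the entangling capacity.

\section{Outlook}

For a classical two-way channel, one round achieves half of the sum capacity, and that rate is easy to compute. We have shown that neither property survives for unitary gates, with any constant in place of one half. In both constructions the gate needs an entangled state that it returns unchanged. In the first, the parties need many rounds to build enough copies of this state. In the second, they cannot decide whether it exists.

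Several questions remain open. Theorem~\ref{thm:halting} rules out a computable bound on ancilla size, but we have not shown the same for the number of rounds. Many parallel uses might share one large entangled state, and excluding this would seem to require a direct sum theorem for the entanglement used in nonlocal games. We do not know whether a number of rounds polynomial in $\log d$ always brings the rate within one bit of the capacity.

The dimension of our gates grows with the Turing machine, so our results say nothing about computability in a fixed dimension. They also leave open the entanglement-assisted setting, where both the control of $G$ and the toll of $U$ can be supplied for free. Finally, we do not know whether the capacity of a gate used purely as an interference channel is computable.

\appendix[Standard Facts]

Unless another source is given, the following facts can be found in Ref.~\cite{Wilde}.

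\textit{Typical Schmidt terms.} Let $\psi$ be a bipartite unit vector and $\delta>0$. Let $v_N$ retain those Schmidt terms of $\psi^{\otimes N}$ whose squared coefficients lie between $2^{-N[E(\psi)+\delta]}$ and $2^{-N[E(\psi)-\delta]}$. Then $\Vert\psi^{\otimes N}-v_N\Vert\to0$, and $v_N$ has Schmidt rank at most $2^{N[E(\psi)+\delta]}$.

\textit{Fidelity.} The root fidelity of positive operators $\rho,\sigma$ is $\operatorname{Tr}|\sqrt\rho\sqrt\sigma|$. It is additive over orthogonal blocks, and for states it is at least $2^{-D(\rho\Vert\sigma)/2}$, where $D(\rho\Vert\sigma)$ is the relative entropy. Suppose that vectors $u,v$ in the same bipartite space have reduced operators $\rho,\sigma$ on the second factor. Uhlmann's theorem states that $\bra{u}(V\otimes I)\ket{v}$ equals their root fidelity for some unitary $V$ on the first factor.

\textit{Continuity.} For unit vectors $u,v$, half the trace norm of $\ket{u}\bra{u}-\ket{v}\bra{v}$ is at most $\Vert u-v\Vert$. The expectations of a projector on $u$ and $v$ thus differ by at most $\Vert u-v\Vert$. Winter's form~\cite{Winter} of the Alicki-Fannes inequality~\cite{AF} implies that
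\begin{equation}
\left|H(D|D')_u-H(D|D')_v\right|\leq2\Vert u-v\Vert\log d+2,\label{eq:AFW}
\end{equation}
where $d$ is the dimension of $D$, whatever the dimension of $D'$.

\end{document}
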